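# Iteration, Branching and Cumulation as the Associative Readings of Attributed Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** 'The hat and the shirt are green or yellow.' 'The hat and the shirt are green and yellow.' Arisaka's gradual classical logic evaluates such statements under a condition that gives all existing objects the same attributes. This work determines what they can mean once the condition is lifted. Objects and attributes are described by generalized quantifiers that are false of the empty set. A *reading* is an associative product of such quantifiers which agrees with Arisaka's valuation and is unaffected by merging indiscernible items or deleting unrelated ones.

We classify the readings of monotone quantifiers on arbitrary domains. They are the two iterations, Barwise's branching, its dual, and a family of cumulations indexed by two cardinal bounds. On finite domains five remain. We then prove that neither branching nor its dual extends to a reading of all quantifiers, monotone or not. Finally, on arbitrary domains, the two iterations are the only readings of all quantifiers in which names are scopeless.

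## I. Introduction

*A shop window.* Two articles are on display, a green hat and a yellow shirt. A passer-by makes three remarks.

- (a) The hat and the shirt are green or yellow.
- (b) The hat or the shirt is green and yellow.
- (c) The hat and the shirt are green and yellow.

Which of them are true? We accept (a) if each article may have its own colour, and reject it if one colour must serve for both. We accept (b) if each colour may have its own article. We accept (c) if it merely lists the articles and the colours found on them.

These look like small decisions, which should leave much open about larger windows and longer remarks. We shall see that, under three postulates, they settle how every finite combination of objects by 'and' and 'or' takes every such combination of attributes.

### A. On attributes that depend on their objects

Arisaka [1] extends classical logic with a connective $\gtrdot$, where $F_1\gtrdot F_2$ says that the object $F_1$ exists and has the attribute $F_2$. Remark (a) becomes

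$$(\text{Hat}\wedge\text{Shirt})\gtrdot(\text{Green}\vee\text{Yellow}).$$

It is evaluated by distributing $\gtrdot$ over $\wedge$ and $\vee$ on both sides. The Normalisation theorem of [1] says that the order of distribution is immaterial.

The theorem rests on a *synchronization condition*, by which the truth of an attribute is the same whichever object hosts it. Under this condition, $\text{Hat}\gtrdot\text{Green}$ and $\text{Shirt}\gtrdot\text{Yellow}$ entail $\text{Hat}\gtrdot\text{Yellow}$, so our window cannot be described. Without the condition the order matters: (a) is true if we split the objects first, and false if we split the attributes first. Arisaka later suggested that the interaction of $\gtrdot$ with the other connectives admits several interpretations [2]. We ask for all of them.

The question has a counterpart in the theory of generalized quantifiers. There, two quantifiers are combined over a relation by *iteration*, by *branching* [3], [4], or by *cumulation* [5]. These constructions were introduced one by one, and one would like to know whether others have been missed. Moreover, Barwise's definition of branching needs monotonicity, and there has been a series of proposals for going beyond it [6]–[9].

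### B. Readings: the possible meanings of attribution

A quantifier will be a family of non-empty subsets of a domain. Thus 'some', 'most' and 'exactly two' are included, while 'no' and 'few' are not. Monotone means closed under supersets. A *reading* combines two quantifiers into a quantifier on pairs, subject to the three postulates of Section II. A reading of monotone quantifiers is also required to return monotone quantifiers. We prove the following.

1. The readings of monotone quantifiers on arbitrary domains are the two iterations, branching, dual branching, and the cumulations $\mathsf{Cum}_{\kappa,\lambda}$, where each of $\kappa,\lambda$ is an infinite cardinal or $\infty$. On finite domains there are exactly five readings (Theorem 1).
2. No reading of all quantifiers agrees with branching, or with its dual, on the monotone ones. This holds already on finite domains (Theorem 2).
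3. Suppose that names are scopeless, so that a statement about one named item depends only on that item. Then the only readings of all quantifiers on arbitrary domains are the two iterations. On finite domains there are exactly two more (Theorem 3).

No distribution law for compound descriptions is postulated, and a reading need not be definable in any language.

### C. Structure of this work

- The three postulates (Section II).
- Their formal statement, and the classification for monotone quantifiers (Section III).
- Readings of all quantifiers (Section IV).
- Conclusion, with a comparison to work on polyadic quantifiers, monads and natural products (Section V).

The longer proofs are in the appendices.

## II. Readings of Attribution: Logical Particulars

### A. Tables, and agreement with gradual classical logic

Let $F_1$ and $F_2$ be built from literals by $\wedge$ and $\vee$. Let $A$ and $B$ be the sets of literals occurring in them, complementary literals being counted as separate items. The subsets of $A$ that make $F_1$ true form a monotone quantifier $P$. Likewise $F_2$ gives a monotone quantifier $Q$ on $B$. A situation gives a *table* $R\subseteq A\times B$, consisting of the pairs $(s,t)$ for which $s\gtrdot t$ holds. A reading must decide from $P$, $Q$ and $R$ whether $F_1\gtrdot F_2$ is true.

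Under synchronization the table is a rectangle $S\times T$, where $S$ collects the existing objects and $T$ the attributes that hold. Give each formula $F'\gtrdot F''$ the value of 'both $S$ satisfies $F'$ and $T$ satisfies $F''$'. The four distribution rules of [1] preserve this value, and it is correct when $F'$ and $F''$ are literals. It is therefore the value assigned in [1], and we retain it.

**Postulate 1.** On a rectangle, an attribution is true exactly when one side satisfies the description of the objects and the other satisfies the description of the attributes.

### B. Indiscernible and unrelated items

Suppose that Hat and Cap have the same attributes in the table. We should be able to identify them, provided that we also identify them in the formula. Suppose next that Scarf has no attribute in the table. We should be able to delete it, provided that we replace it by $\bot$ in the formula. Both requirements are suggested by [1], which disregards multiplicity and treats an object without attributes as absent. We ask the same of attributes.

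**Postulate 2.** A verdict is unchanged when indiscernible items are merged or unrelated items are deleted, the descriptions being adjusted accordingly.

Counting quantifiers are not excluded by this. When items are merged, 'most' becomes a weighted majority.

### C. Longer chains

A chain $F_1\gtrdot F_2\gtrdot F_3$ is evaluated on a table of triples. We may combine $F_2$ with $F_3$ into a description of pairs and then prefix $F_1$. We may instead combine $F_1$ with $F_2$ and then append $F_3$.

**Postulate 3.** These two ways of evaluating a chain agree.

The postulate concerns one chain. It says nothing about the left-nested formula $(F_1\gtrdot F_2)\gtrdot F_3$, which has a separate meaning in [1].

### D. Five readings of the window

The readings defined in the next section give these verdicts.

| Reading | (a) | (b) | (c) |
|---|---|---|---|
| Object-first iteration | true | false | false |
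| Attribute-first iteration | false | true | false |
| Branching | false | false | false |
| Dual branching | true | true | false |
| Cumulation | true | true | true |

### E. Sub-conclusion

These are all the patterns in which (c) implies both (a) and (b). On finite domains, each pattern will turn out to belong to exactly one reading of monotone quantifiers. For the first four patterns this remains so on arbitrary domains.

## III. Mathematical Mappings: Monotone Quantifiers

We work in ZFC, with the following conventions.

- A *domain* is a non-empty set. We write $2=\{0,1\}$, and $\wp A$ for the set of **non-empty** subsets of $A$. We identify $(A\times B)\times C$ with $A\times(B\times C)$.
- In the *finite setting* all domains are finite. In the *unrestricted setting* they are arbitrary. A statement that names neither setting holds in both.
- A *quantifier* on $A$ is a family $P\subseteq\wp A$, its domain being part of the data. The empty family is written $0$. We write $Px\,\chi(x)$ for $\{x:\chi(x)\}\in P$.
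- We put $\forall_A=\{A\}$ and $\exists_A=\wp A$. The *name* of $a\in A$ is $\delta_a=\{S\subseteq A:a\in S\}$.
- For a table $R\subseteq A\times B$, image and preimage are written $R[S]$ and $R^{-1}[T]$. Its *rows* are the sets $R[x]$ and its *columns* are the sets $R^{-1}[y]$. The diagonal of $X\times X$ is $\Delta_X$.
- For a partial map $f:A\rightharpoonup A'$, the *image* of $P$ is $f_*P=\{S'\subseteq A':f^{-1}[S']\in P\}$.

### A. Development of the readings

**Definition 1 (Reading).** A *reading of monotone quantifiers* assigns to monotone $P$ on $A$ and monotone $Q$ on $B$ a monotone quantifier $P\otimes Q$ on $A\times B$, such that:

- **(P1)** $S\times T\in P\otimes Q$ iff $S\in P$ and $T\in Q$.
- **(P2)** $f_*P\otimes g_*Q=(f\times g)_*(P\otimes Q)$ for all partial *surjections* $f$ and $g$.
- **(P3)** $(P\otimes Q)\otimes Z=P\otimes(Q\otimes Z)$.

A *reading of all quantifiers* is defined by deleting the word 'monotone' throughout.

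Exchanging the two arguments and transposing all tables turns a reading into a reading. This is what we mean when we argue by symmetry.

**Definition 2 (Standard readings).** The condition for $R\in P\otimes Q$ is:

- for $\mathsf{Obj}$, that $Px\,Qy\,R(x,y)$;
- for $\mathsf{Att}$, that $Qy\,Px\,R(x,y)$;
- for $\mathsf{Br}$, that $S\times T\subseteq R$ for some $S\in P$ and $T\in Q$;
- for $\mathsf{Br}^d$, that there are no $S\notin P$ and $T\notin Q$ with $R\subseteq(S\times B)\cup(A\times T)$;
- for $\mathsf{Cum}_{\kappa,\lambda}$, that $R^{-1}[G]\in P$ and $R[F]\in Q$ for some $G\subseteq B$ and $F\subseteq A$ with $|G|<\kappa$ and $|F|<\lambda$.

Here each of $\kappa,\lambda$ is an infinite cardinal or $\infty$, which imposes no bound. Ordinary cumulation is $\mathsf{Cum}=\mathsf{Cum}_{\infty,\infty}$. It says that $\operatorname{dom}R\in P$ and $\operatorname{ran}R\in Q$. In the finite setting all the cumulations coincide.

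**Proposition 1.** Each of these is a reading of monotone quantifiers. Moreover, $\mathsf{Obj}$, $\mathsf{Att}$ and the condition '$\operatorname{dom}R\in P$ and $\operatorname{ran}R\in Q$' define readings of all quantifiers.

*Proof.* In Appendix A. ∎

### B. Study on the readings

Are there any others? Fix a reading $\otimes$ of monotone quantifiers. Our plan is:

1. to express every quantifier through $\forall$ and $\exists$;
2. to show that products with $\exists$ are governed by two cardinal bounds;
3. to finish by distinguishing whether $\forall\otimes\forall$ is $\forall$.

#### 1) Reduction to ∀ and ∃

Since $P\otimes Q$ is monotone, (P1) gives

$$R\supseteq S\times T\text{ for some }S\in P,\ T\in Q\ \Longrightarrow\ R\in P\otimes Q\ \Longrightarrow\ \operatorname{dom}R\in P,\ \operatorname{ran}R\in Q. \tag{1}$$

In particular $\exists_A\otimes\exists_B=\exists_{A\times B}$, and a product with $0$ is $0$.

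**Lemma 1 (Transfer).** Let $R\in P\otimes Q$. Let $f:A\rightharpoonup A'$ and $g:B\rightharpoonup B'$ be partial maps, defined at least on $\operatorname{dom}R$ and $\operatorname{ran}R$ respectively. If $f_*P\subseteq P'$, $g_*Q\subseteq Q'$ and $(f\times g)[R]\subseteq R'$, with $P',Q'$ monotone, then $R'\in P'\otimes Q'$.

*Proof.* On the disjoint union $A\sqcup A'$ put

$$\tilde P=\{X:X\cap A\in P\text{ or }X\cap A'\in P'\},$$

and define $\tilde Q$ likewise. Deleting $A'$ and $B'$ carries these to $P$ and $Q$. Hence $R\in\tilde P\otimes\tilde Q$ by (P2).

The partial surjections $\tilde f=f\cup\mathrm{id}_{A'}$ and $\tilde g=g\cup\mathrm{id}_{B'}$ carry $\tilde P$ and $\tilde Q$ to $P'$ and $Q'$. The table $(\tilde f\times\tilde g)^{-1}[R']$ includes $R$, so it lies in $\tilde P\otimes\tilde Q$. Apply (P2) again. ∎

We shall often use that any map carries $\exists$ to a subfamily of $\exists$, and that a total surjection carries $\forall$ to $\forall$.

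For monotone $P\ne0$ on $A$, let $P^d=\{T:A\setminus T\notin P\}$. This is the family of sets that meet every member of $P$. Let $\operatorname{ch}P$ be the set of choice functions on $P$. The next lemma uses the familiar view of a monotone quantifier as a two-move game (*cf.* [10]).

**Lemma 2 (Games).** The maps that evaluate a choice function at a set are onto $A$, and they carry each of

$$\exists_P\otimes\forall_{\operatorname{ch}P},\qquad \forall_{\operatorname{ch}P}\otimes\exists_P,\qquad \forall_{P^d}\otimes\exists_{\operatorname{ch}P^d}$$

to $P$.

*Proof.* They are onto because $A\in P\cap P^d$. Let $X\subseteq A$.

If $X\in P$, some value of the $\exists$-coordinate puts the outcome in $X$ whatever the other coordinate is. In the first two cases take $X$ itself. In the third take a function that always chooses inside $X$.

If $X\notin P$, some value of the $\forall$-coordinate keeps the outcome outside $X$. In the first two cases take a function that always chooses outside $X$. In the third take $A\setminus X$.

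By (1), the preimage of $X$ belongs to the product exactly when $X\in P$. ∎

#### 2) Two cardinal bounds

**Lemma 3 (Covers).** There are $\kappa$ and $\lambda$, each equal to $2$, to an infinite cardinal or to $\infty$, such that for all monotone $P,Q$ and all tables $R$,

$$R\in P\otimes\exists_B\iff R^{-1}[G]\in P\text{ for some }G\subseteq B\text{ with }|G|<\kappa, \tag{2}$$

$$R\in\exists_A\otimes Q\iff R[F]\in Q\text{ for some }F\subseteq A\text{ with }|F|<\lambda. \tag{3}$$

In the finite setting we take $\kappa,\lambda\in\{2,\infty\}$.

*Proof.* A table whose smallest such $G$ has size $\mu$ is shown to be accepted exactly when $\forall\otimes\exists$ accepts the diagonal of size $\mu$. Details are in Appendix B. ∎

#### 3) The classification

Call the reading *conjunctive* if $\forall_A\otimes\forall_B=\forall_{A\times B}$ for all domains $A$ and $B$.

**Lemma 4 (Conjunctive case).** A conjunctive reading is determined by $(\kappa,\lambda)$, and $\kappa,\lambda\in\{2,\infty\}$.

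*Proof.* Let $P,Q\ne0$. By Lemma 2, (P2) and (P3), the product $P\otimes Q$ is the image, under the two evaluation maps, of

$$(\exists_P\otimes\forall_{\operatorname{ch}P\times\operatorname{ch}Q})\otimes\exists_Q .$$

This quantifier is determined by (2) and (3).

Suppose $\kappa>2$, and let $B$ be any domain. By (2), $Q=\forall_B\otimes\exists_2$ consists of the tables with domain $B$. Let $A$ be the set of its minimal members, which are the graphs of the functions $B\to2$. Again by (2),

$$\{(a,b,i):(b,i)\in a\}\in\forall_{A\times B}\otimes\exists_2=\forall_A\otimes Q .$$

Represent $Q$ by the second game of Lemma 2. We obtain

$$\{((a,\sigma),T):\sigma(T)\in a\}\in\forall_{A\times\operatorname{ch}Q}\otimes\exists_Q .$$

So there is $G\subseteq Q$ with $|G|<\kappa$ such that, for all $a$ and $\sigma$, some $T\in G$ has $\sigma(T)\in a$.

Each $a\in A$ must include some $T\in G$, since otherwise $\sigma$ could choose outside $a$ throughout $G$. By minimality $a=T$. Thus $A\subseteq G$ and $2^{|B|}<\kappa$. As $B$ was arbitrary, $\kappa=\infty$. The claim for $\lambda$ follows by symmetry. ∎

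**Lemma 5 (Cumulative case).** If the reading is not conjunctive, then $\kappa,\lambda\ne2$ and the reading is $\mathsf{Cum}_{\kappa,\lambda}$.

*Proof.* One failure of conjunctivity forces the reading to accept every cross-shaped table. Exchanging the middle factors of $P\otimes\exists\otimes\exists\otimes Q$ then gives $P\otimes Q=(P\otimes\exists)\cap(\exists\otimes Q)$. Details are in Appendix C. ∎

**Theorem 1 (Classification).** In the unrestricted setting, the readings of monotone quantifiers are exactly

$$\mathsf{Obj},\quad\mathsf{Att},\quad\mathsf{Br},\quad\mathsf{Br}^d,\quad\mathsf{Cum}_{\kappa,\lambda},$$

where each of $\kappa,\lambda$ is an infinite cardinal or $\infty$. They are pairwise distinct. In the finite setting there are exactly five: $\mathsf{Obj}$, $\mathsf{Att}$, $\mathsf{Br}$, $\mathsf{Br}^d$ and $\mathsf{Cum}$.

*Proof.* They are readings by Proposition 1. The first four are conjunctive. The verdicts in Section II-D, which concern the table $\Delta_2$, distinguish them from each other and from the cumulations. By Lemma 4 there is no other conjunctive reading, and Lemma 5 accounts for the remaining readings.

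Finally, $\mathsf{Cum}_{\kappa,\lambda}$ puts $\Delta_X$ in $\forall\otimes\exists$ iff $|X|<\kappa$, and in $\exists\otimes\forall$ iff $|X|<\lambda$. So the cumulations are distinct in the unrestricted setting. ∎

**Corollary 1.** A reading of monotone quantifiers that rejects (c) is determined by its verdicts on (a) and (b). Branching is the only reading that rejects both (a) and (b). Object-first iteration is the only one that accepts (a) and rejects (b).

The last clause bears on the aim of [1] to keep reasoning about attributes classical. Let Yellow be the complement of Green. Then (a) attributes an instance of excluded middle to existing objects, and (b) attributes a contradiction. Object-first iteration is the only reading that treats both classically.

## IV. Beyond Monotonicity

We now consider readings of all quantifiers.

**Definition 3 (Scopeless names).** A reading *has scopeless names* if, on all domains,

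$$\delta_a\otimes Q=\{R:R[a]\in Q\},\qquad P\otimes\delta_b=\{R:R^{-1}[b]\in P\}.$$

The iterations have this property, and cumulation does not.

**Lemma 6.** A reading with scopeless names satisfies (P2) for all partial maps. In particular, a product with $0$ is $0$.

*Proof.* Given $f:A\rightharpoonup A'$, put $I=\{*\}\sqcup A'$. Define a partial surjection $u:I\times A\rightharpoonup A'$ by $u(*,a)=f(a)$ and $u(a',a)=a'$. Then $u_*(\delta_*\otimes P)=f_*P$. Hence

$$f_*P\otimes Q=(u\times\mathrm{id})_*(\delta_*\otimes(P\otimes Q))=(f\times\mathrm{id})_*(P\otimes Q).$$

The other argument is treated symmetrically. The quantifier $0$ is an image under the empty map. ∎

### A. What associativity imposes

Let $A^\sharp=\wp\wp A$ be the set of non-zero quantifiers on $A$. A quantifier on the domain $\wp A$ is the same thing as a subset of $A^\sharp$. Let $E_A=\{(x,y):x\in y\}\subseteq A\times\wp A$. For $P$ on $A$ define

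$$\phi_P=\{Q\subseteq A^\sharp:E_A\in P\otimes Q\},\qquad \psi_P=\{Q\subseteq A^\sharp:E_A^{-1}\in Q\otimes P\}.$$

Any table $R\subseteq A\times B$ equals $(\mathrm{id}\times c)^{-1}[E_A]$, where $c$ sends $y$ to its column whenever that is non-empty. Also $c_*Q=\{h\in A^\sharp:Qy\,hx\,R(x,y)\}$. Thus (P2) and symmetry give

$$R\in P\otimes Q\iff\phi_Ph\ Qy\ hx\ R(x,y), \tag{4}$$

$$R\in P\otimes Q\iff\psi_Qk\ Px\ ky\ R(x,y). \tag{5}$$

Formula (4) holds whenever every non-empty subset of $A$ is a column of $R$. Formula (5) holds whenever every non-empty subset of $B$ is a row. If names are scopeless, both hold for all $R$, by Lemma 6.

Two families $h$ and $k$ *commute* if $hx\,kz\,X(x,z)\Leftrightarrow kz\,hx\,X(x,z)$ for every table $X$. A point is *essential* for a family if some member and some non-member differ only at that point.

**Lemma 7 (Interchange).** For any reading of all quantifiers and any $P$ and $Z$:

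1. $\phi_P$ commutes with $\psi_Z$;
2. every essential point of $\phi_P$ commutes with every essential point of $\psi_Z$.

*Proof.* Compare the two bracketings of $P\otimes Q\otimes Z$ as $Q$ varies. Details are in Appendix D. ∎

For a non-empty subset $S$ of a finite domain, let $\wedge_S$, $\vee_S$ and $\oplus_S$ be the quantifiers 'all of $S$', 'some of $S$' and 'an odd number of $S$'. A name has all three forms. Call a quantifier *compound* if it is neither $0$ nor a name. A compound quantifier has at most one of the three forms.

We use the following case of a theorem of Dokow and Holzman [11]; see also [12, Theorem 2.3].

**Fact.** If two compound quantifiers on finite domains commute, then they are $\circ_S$ and $\circ_T$ for some $S,T$ and one and the same $\circ\in\{\wedge,\vee,\oplus\}$.

**Lemma 8 (Normal form).** Let $\mathcal K$ be a collection of quantifiers on finite domains such that $\phi_P$ and $\psi_P$ are non-zero quantifiers for all $P\in\mathcal K$. Suppose that one of these $\phi_P$ is compound and that one of them has a compound essential point. Suppose the same of the $\psi_P$.

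Then there are $\circ,\bullet\in\{\wedge,\vee,\oplus\}$ such that, for each $P\in\mathcal K$ with domain $A$,

$$\phi_P=\circ_{\{\bullet_S\,:\,S\in H(P)\}}$$

for some non-empty $H(P)\subseteq\wp A$.

*Proof.* Fix a compound $\psi_Z$, and a compound $k$ that is essential for some $\psi_{Z'}$, with $Z,Z'\in\mathcal K$. By Lemma 7 and the Fact, $\psi_Z$ has one of the three forms, say $\circ$, and every compound $\phi_P$ has that form. In the same way $k$ has a form $\bullet$, which is shared by every compound essential point of every $\phi_P$. Names have all three forms. ∎

### B. There is no general branching

**Theorem 2.** No reading of all quantifiers agrees with $\mathsf{Br}$, or with $\mathsf{Br}^d$, on the monotone quantifiers. Thus, in the finite setting, exactly three of the five readings extend to all quantifiers: $\mathsf{Obj}$, $\mathsf{Att}$ and $\mathsf{Cum}$.

*Proof.* Lemma 8 would apply to such an extension, and the resulting normal forms conflict with the absorption law. Scopeless names are not assumed. Details are in Appendix E. The three extensions are given by Proposition 1. ∎

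### C. A characterisation of iteration

The quantifiers on a finite domain $A$ form a vector space over the two-element field, with symmetric difference as addition. The monomials $\wedge_S$, for $S\in\wp A$, are a basis. So are the $\vee_S$, whose negations are the monomials in the negated variables.

For $\bullet\in\{\wedge,\vee\}$, let the *parity reading* $\mathsf{Par}_\bullet$ be the bilinear extension of

$$\bullet_S\otimes\bullet_T=\bullet_{S\times T}.$$

**Theorem 3.** In the finite setting, the readings of all quantifiers with scopeless names are exactly the four readings $\mathsf{Obj}$, $\mathsf{Att}$, $\mathsf{Par}_\wedge$ and $\mathsf{Par}_\vee$. In the unrestricted setting they are exactly $\mathsf{Obj}$ and $\mathsf{Att}$.

*Proof.* In Appendix F for the finite setting, and in Appendix G for the unrestricted setting. ∎

## V. Conclusion and Related Thoughts

### A. Polyadic quantifiers

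Branching goes back to Henkin [3] and, for generalized quantifiers, to Barwise [4]. Cumulation is due to Scha [5]. Van Benthem [13] and Keenan [14] study when a given quantifier on relations is an iteration, and Keenan shows that an iteration is determined by its values on rectangles. We use that idea in Appendix D. Definability of the known constructions is studied in [15], and the relation between branching and scope dominance in [16].

These works begin with given constructions. In Theorem 1 the construction is the unknown. We know of no earlier theorem that derives this list from postulates.

The theorem also tests other proposals. The two-way reading of Gierasimczuk and Szymanik [17] is the conjunction of $\mathsf{Obj}$ and $\mathsf{Att}$. It satisfies (P1) and (P2), and it rejects both (a) and (b). It differs from branching: take 'at least two' on both sides, and the complement of the diagonal on three points. By Corollary 1 it cannot be associative.

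### B. General branching

Westerståhl [6] extends branching to convex quantifiers. Sher [7], [8] uses maximality conditions to dispense with monotonicity, and Engström [9] treats non-monotone quantifiers in team semantics. By Theorem 2, any rule that covers all quantifiers in our sense and agrees with Barwise's on the monotone ones violates one of (P1)–(P3). The theorem does not exclude extensions to smaller classes, such as the convex quantifiers.

### C. Monads and natural products

The two iterations are the two canonical products of the continuation monad, and their associativity is known [18], [19]. Theorem 3 gives a converse for quantifiers that are false of the empty set.

The plan of classifying products by naturality and associativity is borrowed from non-commutative probability, in particular from Muraki's theorem on five independences [20]. Bloch and Fritz [21] characterise product measures by naturality. The exchanges of factors in Lemmas 5 and 7 are in the spirit of Eckmann and Hilton [22]. The reading $\mathsf{Par}_\wedge$ is an analogue modulo two of the Möbius product of capacities [23]. Factorisations of Boolean functions like those in Lemma 8 are studied as normal forms in [24].

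### D. Conclusion

Once attributes may depend on their objects, the order of distribution in gradual classical logic becomes a choice of meaning. For monotone descriptions and under (P1)–(P3), we have listed every available choice. If all quantifiers and all domains are admitted and names are scopeless, the only choice left is whether objects or attributes are read first.

We have not classified readings of all quantifiers without scopeless names, nor treated quantifiers that are true of the empty set.

## Appendix A: Proof of Proposition 1

Every condition rejects the empty table, and is monotone in $R$ when $P$ and $Q$ are monotone. For (P2), write $R=(f\times g)^{-1}[R']$.

*Iterations.* For $R=S\times T$, the set $\{x:R[x]\in Q\}$ is $S$ if $T\in Q$, and is empty otherwise. This gives (P1). For (P2), the row $R[x]$ is $g^{-1}[R'[f(x)]]$ when $f(x)$ is defined, and is empty otherwise. Both sides of (P3) say $Px\,Qy\,Zz\,R(x,y,z)$. Monotonicity was not used, and $\mathsf{Att}$ is symmetric to $\mathsf{Obj}$.

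*Branching.* (P1) follows from monotonicity of $P$ and $Q$. A witnessing rectangle in $R$ maps onto one in $R'$, and one in $R'$ pulls back to one in $R$. Both sides of (P3) say that the table includes a box with sides in $P$, $Q$ and $Z$.

*Dual branching.* Say that $(S,T)$ covers a table if the table is included in $(S\times B)\cup(A\times T)$. It covers $S_0\times T_0$ iff $S_0\subseteq S$ or $T_0\subseteq T$, which gives (P1).

A cover of $R'$ by non-members pulls back to a cover of $R$ by non-members. Conversely, let $(S,T)$ cover $R$, with $S\notin P$ and $T\notin Q$. Put $S'=\{a':f^{-1}[a']\subseteq S\}$, and define $T'$ likewise. Then $(S',T')$ covers $R'$, with $S'\notin f_*P$ and $T'\notin g_*Q$. This gives (P2).

Both sides of (P3) reject a table exactly when it lies in the union of three cylinders over non-members of $P$, $Q$ and $Z$.

*Cumulations.* For a non-empty rectangle $R=S\times T$, the set $R^{-1}[G]$ is $S$ or empty according as $G$ meets $T$ or not. With its mirror image this gives (P1). For (P2), we have $R^{-1}[G]=f^{-1}[R'^{-1}[g[G]]]$. Since $g$ is onto, $g[G]$ ranges over all sets of size less than $\kappa$ as $G$ does. The condition on $F$ is symmetric.

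The bounds $\kappa$ and $\lambda$ are preserved by projections, finite unions and finite products. Hence both sides of (P3) say that

$$Px\,\exists y{\in}G_B\,\exists z{\in}G_C\,R,\qquad Qy\,\exists x{\in}F_A\,\exists z{\in}G_C\,R,\qquad Zz\,\exists x{\in}F_A\,\exists y{\in}F_B\,R$$

hold for some $G_B,G_C$ of size less than $\kappa$ and some $F_A,F_B$ of size less than $\lambda$.

Finally, consider the domain-and-range condition for arbitrary quantifiers. (P1) is immediate. (P2) holds because $\operatorname{dom}R=f^{-1}[\operatorname{dom}R']$ and $\operatorname{ran}R=g^{-1}[\operatorname{ran}R']$. Both sides of (P3) test the three projections. ∎

## Appendix B: Proof of Lemma 3

By symmetry it suffices to prove (2). We write $C$ for the domain of $\exists$.

**Step 1: replacing $P$ by $\forall$.** For $P\neq0$ and $R\subseteq A\times C$, put $\hat R=\{(T,c):T\in P^d,\ c\in R[T]\}$. We claim that

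$$R\in P\otimes\exists_C\iff\hat R\in\forall_{P^d}\otimes\exists_C .$$

Let $J=\operatorname{ch}P^d$. By the third game of Lemma 2, with (P2) and (P3), the left side is equivalent to

$$R^*=\{(T,(j,c)):(j(T),c)\in R\}\in\forall_{P^d}\otimes\exists_{J\times C}.$$

The map $(j,c)\mapsto c$ sends $R^*$ into $\hat R$. Conversely, for each $c$ choose $j_c\in J$ such that $(j_c(T),c)\in R$ whenever $c\in R[T]$. The map $c\mapsto(j_c,c)$ sends $\hat R$ into $R^*$. Lemma 1 proves the claim.

**Step 2: only the least size of $G$ matters.** Call a non-zero cardinal $\mu$ *small* if $\Delta_X\in\forall_X\otimes\exists_X$ for $|X|=\mu$.

If no $G$ has $R^{-1}[G]\in P$, then $R\notin P\otimes\exists_C$ by (1). Otherwise let $\mu$ be the least size of such a $G$. We claim that $R\in P\otimes\exists_C$ iff $\mu$ is small.

Suppose first that $\mu$ is small. Take such a $G$ of size $\mu$, put $S=R^{-1}[G]$, and choose $u:S\to G$ whose graph lies in $R$. By minimality, $X=u[S]$ has size $\mu$. The graph is $(u\times\mathrm{id})^{-1}[\Delta_X]$, so it belongs to $\forall_S\otimes\exists_X$. Transfer along the inclusions gives $R\in P\otimes\exists_C$.

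Suppose conversely that $R\in P\otimes\exists_C$. Let $|X|=\mu$, let $B$ be the set of functions $C\to X$, and put

$$P'=\forall_X\otimes\exists_B,\qquad R'=\{((x,b),c):b(c)=x\},$$

$$W=\{(T,T')\in P^d\times(P')^d:R[T]\subseteq R'[T']\}.$$

The projection $W\to P^d$ is onto, because $R'[X\times B]=C$.

To see that the other projection is onto, fix $T'\in(P')^d$ and put $G=C\setminus R'[T']$. If $|G|\ge\mu$, some $b\in B$ maps $G$ onto $X$. Since $X\times\{b\}\in P'$, the set $T'$ contains some $(x,b)$. Choose $c\in G$ with $b(c)=x$. Then $c\in R'[T']$, a contradiction. So $|G|<\mu$, whence $R^{-1}[G]\notin P$. Therefore $T=A\setminus R^{-1}[G]$ belongs to $P^d$, and $R[T]\subseteq C\setminus G=R'[T']$.

By Step 1 and (P2), the pull-back of $\hat R$ to $W\times C$ belongs to $\forall_W\otimes\exists_C$. The second projection sends it into $\widehat{R'}$. Lemma 1 and Step 1 now give

$$R'\in P'\otimes\exists_C=\forall_X\otimes\exists_{B\times C}.$$

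Transfer along $(b,c)\mapsto b(c)$ shows that $\mu$ is small.

**Step 3: the bound.** The cardinal $1$ is small by (P1). Every non-zero cardinal below a small one is small, by transfer along a surjection on both sides. Let $\kappa$ be the least non-zero cardinal that is not small, or $\infty$ if there is none. Then Step 2 gives (2).

Suppose that $\kappa$ is finite and at least $3$. Let $|N|=\kappa-1$ and $X=N\times N$. Two applications of (2), each with $G=N$, give

$$\Delta_X\in(\forall_X\otimes\exists_N)\otimes\exists_N=\forall_X\otimes\exists_X .$$

So $(\kappa-1)^2\ge\kappa$ is small, a contradiction. ∎

## Appendix C: Proof of Lemma 5

**Step 1: crosses.** Take $R\in\forall_A\otimes\forall_B$ and $(a,b)\in(A\times B)\setminus R$. By (1), both domains have at least two points. Send $a$ and $b$ to $0$, and all other points to $1$. Lemma 1 gives

$$L=\{(0,1),(1,0),(1,1)\}\in\forall_2\otimes\forall_2 .$$

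It follows that, for any $P,Q$, any $S\in P$ and $T\in Q$, and any points $a,b$ of their domains,

$$(S\times\{b\})\cup(\{a\}\times T)\cup\{(a,b)\}\in P\otimes Q. \tag{6}$$

Indeed, pull $L$ back to $(S\sqcup\{*\})\times(T\sqcup\{*\})$, sending $*$ to $1$ and everything else to $0$. The result is in $\forall\otimes\forall$ by (P2). Transfer it along the maps that fix $S$ and $T$ pointwise and send the two stars to $a$ and $b$.

**Step 2: exchanging the middle factors.** By Lemma 1, $P\otimes Q$ is included in both $P\otimes\exists_B$ and $\exists_A\otimes Q$. Conversely, let $R$ belong to both, and fix $(a_0,b_0)\in R$.

Add a new point $*$ to each domain, obtaining $A^+$ and $B^+$. Let $P^+$ and $Q^+$ be the images of $P$ and $Q$ under the inclusions. By Lemma 1, $R$ belongs to $P^+\otimes\exists_{B^+}$ and to $\exists_{A^+}\otimes Q^+$. By (6), the product of these two quantifiers contains the set of quadruples

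$$(a,b,*,*),\quad(*,*,a,b)\quad\text{for }(a,b)\in R,\qquad\text{and}\quad(*,*,*,*).$$

That product is $P^+\otimes\exists_{B^+\times A^+}\otimes Q^+$. By (P2) we may exchange the two middle coordinates. After rebracketing,

$$(P^+\otimes\exists_{A^+})\otimes(\exists_{B^+}\otimes Q^+)$$

contains the table $K$ consisting of

$$((a,*),(b,*)),\quad((*,a),(*,b))\quad\text{for }(a,b)\in R,\qquad\text{and}\quad((*,*),(*,*)).$$

Define $f:A^+\times A^+\rightharpoonup A$ by $f(a,*)=f(*,a)=a$ and $f(*,*)=a_0$, leaving it undefined elsewhere. Define $g$ likewise with $b_0$. Then $(f\times g)[K]\subseteq R$.

The first coordinates of $f^{-1}[S]$ lie in $S\cup\{*\}$. So, by (1), $f^{-1}[S]\in P^+\otimes\exists_{A^+}$ implies $S\in P$. Using second coordinates, $g_*(\exists_{B^+}\otimes Q^+)\subseteq Q$ in the same way. Lemma 1 gives $R\in P\otimes Q$. Hence

$$P\otimes Q=(P\otimes\exists_B)\cap(\exists_A\otimes Q). \tag{7}$$

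**Step 3: the bounds are not $2$.** Apply (6) to $\forall_2$ and $\forall_2\otimes\exists_2$, with $S=2$, $T=2\times\{1\}$, $a=0$ and $b=(0,0)$. By (P3),

$$\{(0,0,0),(1,0,0),(0,0,1),(0,1,1)\}\in(\forall_2\otimes\forall_2)\otimes\exists_2 .$$

The two columns of this table are $2\times\{0\}$ and $\{0\}\times2$. By (P1), neither is in $\forall_2\otimes\forall_2$. So $\kappa\ne2$, and by symmetry $\lambda\ne2$. Equations (2), (3) and (7) identify the reading as $\mathsf{Cum}_{\kappa,\lambda}$. ∎

## Appendix D: Proof of Lemma 7

Let $P$ be on $A$ and $Z$ on $C$. Put $B=\wp(A\times C)$ and $R=\{(x,y,z):(x,z)\in y\}$. For $h\in A^\sharp$ and $k\in C^\sharp$, define

$$hk=\{y\in B:hx\,kz\,(x,z)\in y\},\qquad kh=\{y\in B:kz\,hx\,(x,z)\in y\}.$$

The rectangles in either set are exactly the $S\times T$ with $S\in h$ and $T\in k$. So either set is non-empty and determines the pair $(h,k)$.

Regard $R$ as a table between $A$ and $B\times C$. Every non-empty $S\subseteq A$ is a column, as we see by taking $y=S\times C$. For each $h$, the table $\{(y,z):hx\,R(x,y,z)\}$ has every non-empty $T\subseteq C$ as a row, as we see by taking $y=S\times T$ with $S\in h$. Thus (4) and (5) apply. With their mirror images they give, for every quantifier $Q$ on $B$,

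$$R\in P\otimes(Q\otimes Z)\iff\phi_Ph\ \psi_Zk\ [kh\in Q],$$

$$R\in(P\otimes Q)\otimes Z\iff\psi_Zk\ \phi_Ph\ [hk\in Q].$$

Let $X,Y\subseteq A^\sharp\times C^\sharp$ agree on all commuting pairs, and take

$$Q=\{kh:(h,k)\in X\}\cup\{hk:(h,k)\in Y\}.$$

Then $kh\in Q$ iff $(h,k)\in X$, and $hk\in Q$ iff $(h,k)\in Y$. By (P3),

$$\phi_Ph\ \psi_Zk\ X(h,k)\iff\psi_Zk\ \phi_Ph\ Y(h,k). \tag{8}$$

Taking $X=Y$ proves the first claim.

For the second, suppose that essential points $h$ and $k$ do not commute. Choose $H_0\notin\phi_P$ and $H_1\in\phi_P$ differing only at $h$. Choose $K_0\notin\psi_Z$ and $K_1\in\psi_Z$ differing only at $k$. Let $X_i$ have row $K_1$ at each point of $H_i$, and row $K_0$ elsewhere.

The left side of (8) is false for $X_0$ and true for $X_1$. But these tables differ only at $(h,k)$, so (8) holds for both with $Y=X_0$. This is a contradiction. ∎

## Appendix E: Proof of Theorem 2

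Suppose that such a reading exists. Only finite domains will be used. Let $(U,V)=(\exists_2,\forall_2)$ in the case of $\mathsf{Br}$, and $(U,V)=(\forall_2,\exists_2)$ in the case of $\mathsf{Br}^d$. Let $D$ be the name $\delta_0$ on $2$.

**Step 1: normal forms.** For monotone $Q$, Definition 2 evaluates $U\otimes Q$ as $Ux\,Qy$, $V\otimes Q$ as $Qy\,Vx$, and $D\otimes Q$ as $Dx\,Qy$. The rows of $E_2$ are $\delta_0$ and $\delta_1$. So, for upward closed $Q\subseteq2^\sharp$,

$$Q\in\phi_U\iff Ui\,[\delta_i\in Q],\qquad Q\in\phi_V\iff V\in Q,\qquad Q\in\phi_D\iff\delta_0\in Q .$$

The same holds for $\psi$. Taking $Q=0$ and $Q=2^\sharp$ shows that all six families are non-zero quantifiers.

Removing a minimal element from an upward closed set leaves it upward closed. Apply this to the upward closures of $\{V\}$, $\{\delta_0\}$, $\{\delta_1\}$ and $\{\delta_0,\delta_1\}$. We find that $V$ is essential for $\phi_V$, that $\delta_0$ is essential for $\phi_D$, and that both $\delta_0$ and $\delta_1$ are essential for $\phi_U$. Again the same holds for $\psi$.

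So Lemma 8 applies to $\mathcal K=\{U,V,D\}$, with $V=\bullet_{\{0,1\}}$ and

$$\{0\},\{1\}\in H(U),\qquad\{0,1\}\in H(V),\qquad\{0\}\in H(D).$$

**Step 2: symmetry.** Let $P\in\mathcal K$. Apply (4) twice to the statement $E_{2\times2}\in P\otimes(P\otimes Q)$. The required columns are supplied by rectangles, as in Appendix D. We obtain

$$\phi_{P\otimes P}=\circ_{\{\bullet_{S\times S'}\,:\,S,S'\in H(P)\}} .$$

Now $P\otimes P$ is $\exists$, $\forall$ or $\delta_{(0,0)}$. It is therefore fixed by the transposition of $(0,1)$ and $(1,1)$. By (P2), the induced permutation of $(2\times2)^\sharp$ preserves $\phi_{P\otimes P}$ and its set of essential points.

The transposition takes $\{0\}\times2$ to $\Delta_2$, which is not a rectangle. Hence $H(P)$ cannot contain both $\{0\}$ and $\{0,1\}$. Since $H(V)$ is also invariant under exchanging $0$ and $1$, we conclude that

$$H(U)=\{\{0\},\{1\}\},\qquad H(V)=\{\{0,1\}\},\qquad\{0,1\}\notin H(D).$$

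**Step 3: absorption.** Let $m:2\times2\to2$ be multiplication. Then $m_*(U\otimes V)=D$, by the law $p\vee(p\wedge q)=p$ or its dual. For any $Q\subseteq2^\sharp$, (P2) and (P3) give

$$Q\in\phi_D\iff R\in U\otimes(V\otimes Q),\qquad\text{where }R=\{(i,(j,y)):ij\in y\}.$$

The column of $R$ at $(1,y)$ is $y$, so (4) applies. The right side is therefore

$$\bigl[R[0]\in V\otimes Q\bigr]\circ\bigl[R[1]\in V\otimes Q\bigr].$$

The row $R[0]$ is the rectangle $2\times\delta_0$. By (P1) it is accepted iff $\delta_0\in Q$. The row $R[1]$ is $E_2$. By Step 2 it is accepted iff $V\in Q$. Thus

$$Q\in\phi_D\iff[\delta_0\in Q]\circ[V\in Q].$$

Whichever connective $\circ$ is, $V$ is essential for $\phi_D$. So $\{0,1\}\in H(D)$, contradicting Step 2. ∎

## Appendix F: Proof of Theorem 3, Finite Setting

**Existence.** Both sides of (P1), (P2), (P3) and the equations of Definition 3 are linear in each of $P$, $Q$ and $Z$ that occurs in them. So they need only be checked on basis elements, where they are immediate. For (P2), note that $f_*\wedge_S$ is $\wedge_{f[S]}$ if $f$ is defined on all of $S$, and is $0$ otherwise. Also $f_*\vee_S=\vee_{f[S]}$, where $\vee_\emptyset$ means $0$.

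The parity readings are invariant under transposition, and the two iterations are not. Under $\mathsf{Par}_\vee$, the quantifier $\exists_2\otimes\exists_2$ accepts $\Delta_2$. Under $\mathsf{Par}_\wedge$ it accepts the tables that include an odd number of non-empty rectangles, so it rejects $\Delta_2$. Hence the four readings are distinct.

**Uniqueness.** Let $\otimes$ have scopeless names. Applying Definition 3 to $E_A\in P\otimes\delta_S$, for $S\in\wp A$, gives

$$S\in P\iff\phi_Ph\,[S\in h], \tag{9}$$

and likewise for $\psi_P$. With Lemma 6, this shows that $\phi_P$ and $\psi_P$ are non-zero quantifiers whenever $P\ne0$. These observations hold in the unrestricted setting as well.

If $\phi_P$ is a name, then (9) makes it $\delta_P$, and (4) evaluates $P\otimes Q$ as $Qy\,Px$.

If all essential points of $\phi_P$ are names, then by finiteness membership of $H$ in $\phi_P$ depends only on $\{a:\delta_a\in H\}$. By (9), it holds iff this set is in $P$. Then (4) evaluates $P\otimes Q$ as $Px\,Qy$.

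The mirror statements hold for $\psi$. So if the reading is neither iteration, Lemma 8 applies to the collection of all non-zero quantifiers. By (9), every non-zero $P$ is then the $\circ$-combination of the $\bullet_S$ with $S\in H(P)$.

Suppose $\bullet=\oplus$. On the domain $2$, each $\oplus_S$ has two members. An intersection of such quantifiers cannot be $\exists_2$, which has three. A union of them cannot be $\forall_2$, which has one. Neither can a sum of them, which is $0$ or some $\oplus_T$. So $\bullet\in\{\wedge,\vee\}$. It follows that $\circ=\oplus$, since otherwise every quantifier would be monotone.

Thus $H(P)$ gives the expansion of $P$ in the basis $(\bullet_S)$. Substituting the expansion of $Q$ into (4) yields

$$P\otimes Q=\bigoplus_{S\in H(P)}\ \bigoplus_{T\in H(Q)}\bullet_{S\times T}.$$

The reading is $\mathsf{Par}_\bullet$. ∎

## Appendix G: Proof of Theorem 3, Unrestricted Setting

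Let $\otimes$ be a reading of all quantifiers with scopeless names. By Appendix F, its restriction to finite domains is an iteration or a parity reading. By symmetry there are two cases.

**Case 1: the restriction is $\mathsf{Obj}$.** For $P$ on a finite domain, $Q\in\phi_P$ iff $Px\,[\delta_x\in Q]$. Let $Z\ne0$ be a quantifier on any domain $C$. Lemma 7, with $P=\forall_2$ and $P=\exists_2$, shows that membership in $\psi_Z$ turns intersections into conjunctions and unions into disjunctions. So $\psi_Z$ is an ultrafilter on $C^\sharp$. This holds for every non-zero $Z$, so by (5) the reading is increasing in its first argument.

Put $A=C^\sharp$. For $a\in A$, let $Q=\{\delta_a\}\subseteq A^\sharp$. The row $E_A[a]$ is $\delta_a$, so

$$E_A\in\delta_a\otimes Q\subseteq\exists_A\otimes Q .$$

Thus $\{\delta_a\}\in\phi_{\exists_A}$ for every $a\in A$.

Consider $X=\{(\delta_k,k):k\in C^\sharp\}\subseteq A^\sharp\times C^\sharp$. All its columns belong to $\phi_{\exists_A}$. Hence $\psi_Zk\ \phi_{\exists_A}h\ X(h,k)$ holds, and by Lemma 7 so does $\phi_{\exists_A}h\ \psi_Zk\ X(h,k)$.

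Since $\emptyset\notin\phi_{\exists_A}$, some row of $X$ belongs to $\psi_Z$. The rows have at most one element, so the ultrafilter $\psi_Z$ is principal. By (9) it is $\delta_Z$. By (5), the reading is $\mathsf{Obj}$ on all domains.

**Case 2: the restriction is $\mathsf{Par}_\bullet$.** Then $\phi_{\oplus_2}=\psi_{\oplus_2}=\oplus_{\{\delta_0,\delta_1\}}$. By Lemma 7, every $\phi_P$ and every $\psi_P$ is *additive*: a symmetric difference of two sets is a member iff exactly one of the two sets is.

Let $P=\exists_{\mathbb N}$ if $\bullet=\wedge$, and $P=\forall_{\mathbb N}$ if $\bullet=\vee$. Let $f$ map $\mathbb N$ onto a finite set $N$. By inclusion–exclusion, $f_*P$ is the sum of all the $\bullet_S$ with $S\in\wp N$. Hence each singleton $\{\bullet_S\}$ belongs to $\phi_{f_*P}$. Apply (P2) and (4) to the table $(f\times\mathrm{id})^{-1}[E_N]$. This gives

$$\{h\in\mathbb N^\sharp:f_*h=\bullet_S\}\in\phi_P\qquad\text{for each }S\in\wp N .$$

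So $\phi_P$ has arbitrarily large finite families of pairwise disjoint members.

Call a set *rich* if it includes arbitrarily large finite families of pairwise disjoint members of $\phi_P$. If a rich set is split in two, then by additivity each member inside it meets one of the parts in a member. So one of the parts is rich.

Now take two disjoint members inside a rich set. Either the first is rich, or its complement within the set is rich. In both cases the set includes a member together with a rich set disjoint from that member. Repeating this, we obtain pairwise disjoint $H_0,H_1,\ldots\in\phi_P$. By symmetry there are pairwise disjoint $K_0,K_1,\ldots\in\psi_P$. Put

$$X=\bigcup_{n\in\mathbb N}H_n\times(K_n\cup K_{n+1}).$$

Each row of $X$ is empty or of the form $K_n\cup K_{n+1}$. So no row belongs to $\psi_P$, and $\phi_Ph\ \psi_Pk\ X(h,k)$ is false.

The column at $k$ is $H_0$ if $k\in K_0$. It is $H_n\cup H_{n+1}$ if $k\in K_{n+1}$, and it is empty otherwise. So the columns belonging to $\phi_P$ are exactly those at points of $K_0$, and $\psi_Pk\ \phi_Ph\ X(h,k)$ is true.

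This contradicts Lemma 7, so Case 2 does not occur. ∎
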